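# A LOG-DETERMINANT LAW FOR THE ASSOCIATIVE MEMORY OF AN ATTENTION HEAD ON NORMALIZED GAUSSIAN REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head acts as an associative memory when it directs each stored sequence to a prescribed position. It has been unclear which function of the representation spectrum governs this memory. We determine that function for independent, centered Gaussian representations normalized to unit length, with an arbitrary positive definite covariance $\Sigma$ of trace one. Let the head dimension $d$ and the sequence length $S$ tend to infinity, and let $\theta$ solve
$$\theta\sqrt{\det(I+\theta\Sigma)}=S.$$
The best query-key matrix retrieves on the order of $d+d^2/\theta$ sequences. When $\theta=o(d)$ we prove a sharp threshold and identify its constant. A trained head can remove a covariance, but in general it cannot do so after normalization. For polynomial sequence lengths and eigenvalues proportional to $i^{-q}$, capacity is asymptotic to $d^2/(2\log S)$ when $q\le1$ and has order $d^2/(\log S)^q$ when $q>1$. A few sufficiently dominant directions make it decay polynomially in $S$.

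## 1 INTRODUCTION

An attention head uses its query-key circuit to choose a position and its output-value circuit to turn the content of that position into a prediction (Elhage et al., 2021). The vectors it receives have usually been normalized. In language models they are also anisotropic, often with a few directions carrying much of the variance (Ethayarajh, 2019; Timkey & van Schijndel, 2021). We ask how this geometry affects what the head can store.

The study of the best possible weights for a storage task goes back to Cover (1965) and Gardner (1988). For a $d\times d$ linear associative memory with Gaussian embeddings, Barnfield et al. (2026) recently proved the sharp threshold $d^2=2T\log T$. Giorlandino et al. (2026) proved it when each query has its own competitors, and noted that the covariances do not matter because the weight matrix absorbs them.

For attention, Anonymous (2026) constructs a head storing $\Omega(d^2/\log d)$ associations from independent spherical representations. In that paper's experiments, trained heads follow the ambient dimension under mild anisotropy. The explicit construction instead follows an effective dimension, though only approximately. The paper leaves open both a matching upper bound and the spectral functional that governs capacity.

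We answer both questions for normalized Gaussian representations and prescribed target positions, as $d,S\to\infty$.

- For every spectrum and every growth rate of $S$, the optimal retrieval capacity has order $d+d^2/\theta$. If $\theta=o(d)$, it is asymptotic to $d^2/\Delta$ for an explicit functional $\Delta\asymp\theta$. The upper bound covers all real query-key matrices.
- If the participation ratio $d_{\rm eff}=1/\operatorname{tr}\Sigma^2$ is much larger than $\log S$, the capacity is asymptotic to $d^2/(2\log S)$. Stronger anisotropy can lower it to order $d+d^2/S^{2/3}$, and no training procedure avoids the loss.
- If the top eigenvalue is $o(1/\log S)$, the outer-product construction loses its retrieval accuracy at the scale $d_{\rm eff}^2/\log S$. Under that condition, optimal weights follow the ambient dimension and outer-product weights follow the effective one.

## 2 Related Work

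**Memorization capacity of attention and linear memories.** Mahdavi et al. (2024), Dana et al. (2024) and Nichani et al. (2025) give memorizing constructions for attention layers. We use the position-specific model of Anonymous (2026). The closest sharp result is the decoupled model of Giorlandino et al. (2026). It amounts to our retrieval problem with unnormalized Gaussian keys and $T$ keys per query. They also treat rank constraints, which we do not. Barnfield et al. (2026) treat a shared Gaussian vocabulary, and we use their theorem for the frozen decoder. Table 1 compares these results with ours.

**Geometry of representations.** Brody et al. (2023) show that layer normalization makes every key selectable by some query. We measure the cost of making many such selections with one matrix. Zhang et al. (2026) relate representation geometry to retrieval in finite-feature memories. Capacity formulas based on a mean squared distance to a cone appear in the manifold theory of Chung et al. (2018), and $\Delta$ has a similar interpretation.

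**High-dimensional probability toolkit.** Our lower bound applies the conic kinematic formula one sequence at a time, in the spirit of Amelunxen et al. (2014) and McCoy & Tropp (2013). Our upper bound uses the comparison theorem of Gordon (1985). Stojnic (2013) applied it to the perceptron, and Akhtiamov et al. (2024) applied it to several independent Gaussian blocks. The additional difficulty here is that the length of a whitened key depends on its direction, and the weights could try to exploit this dependence.

## 3 Preliminaries

All limits are taken as $d,S\to\infty$, and $\Sigma$ may vary along the sequence. "W.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $Z$ for a standard Gaussian. Standard concentration, contraction and VC inequalities are as in Vershynin (2018).

**Gaussian comparison (Gordon, 1985).** Let $\Phi_{ij},\Psi_{ij}$ be finite centered Gaussian arrays with $\mathbb E\Phi_{ij}\Phi_{i'j'}\ge\mathbb E\Psi_{ij}\Psi_{i'j'}$, with equality whenever $i=i'$. For deterministic $f_{ij}\in[-\infty,\infty)$,
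$$\Pr\big(\min_i\max_j(\Phi_{ij}+f_{ij})\le0\big)\le\Pr\big(\min_i\max_j(\Psi_{ij}+f_{ij})\le0\big).\tag{1}$$
By approximation, this extends to continuous processes on compact index sets.

**Intrinsic volumes (Amelunxen et al., 2014; Amelunxen & Lotz, 2017).** For a polyhedral cone $K\subset\mathbb R^n$, let $V_K$ be the dimension of the face whose relative interior contains the projection of a standard Gaussian vector onto $K$. We use four facts.

- (V1) $\mathbb EV_K=\mathbb E\operatorname{dist}^2(Z,K^*)$, where $K^*$ is the dual cone. For a product cone, $V$ is a sum of independent copies of the $V$'s of the factors.
- (V2) For $u\ge0$, $\Pr(V_K\ge\mathbb EV_K+u)\le4\exp\big(-u^2/(8(\mathbb EV_K+u))\big)$.
- (V3) $\chi(K):=\mathbb E(-1)^{V_K}$ equals $(-1)^{\dim K}$ if $K$ is a subspace, and $0$ otherwise.
- (V4) If $D$ is a polyhedral cone and $O$ is Haar orthogonal, then $V_{D\cap OK}$ has the law of $(V_D+V_K-n)_+$, with independent summands.

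**Independent transversals (Rado, 1942).** Given subspaces $E_t$ and nonnegative integers $V_t$, one can choose $V_t$ vectors from each $E_t$, jointly linearly independent, if and only if $\sum_{t\in I}V_t\le\dim\sum_{t\in I}E_t$ for every $I$.

## 4 Problem Formulation

**Stored Sequences:** Sequence $t$ consists of $x_1^t,\dots,x_S^t\in\mathbb R^d$. Its query is $x_S^t$, and its target position $j_t\ne S$ is fixed in advance. The attention weights $\alpha_s^t$ are the softmax of the scores $(x_S^t)^\top W_{QK}x_s^t$ over all $s\in[S]$.

**Random Representations:** Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and trace one. With independent $g_s^t\sim N(0,I_d)$, set
$$x_s^t=\Sigma^{1/2}g_s^t/r_s^t,\qquad r_s^t=\|\Sigma^{1/2}g_s^t\|.$$
The choice $\Sigma=I/d$ gives the spherical model of Anonymous (2026).

**Retrieval:** The first $T$ sequences are *retrievable* if some $W_{QK}\in\mathbb R^{d\times d}$ satisfies
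$$(x_S^t)^\top W_{QK}x_{j_t}^t>(x_S^t)^\top W_{QK}x_s^t\qquad\text{for all }t\le T,\ s\ne j_t.\tag{2}$$
For any $\epsilon_1\in(0,\frac12)$, rescaling shows that this is equivalent to achieving $\alpha_{j_t}^t\ge1-\epsilon_1$ for all $t$. The *retrieval capacity* $T^\star$ is the largest such $T$.

**Distinct Target Tokens:** The sequences have distinct labels $y_t$ in a vocabulary of size $N=T$, with unembedding vectors $u_j$. The head *memorizes* the sequences if (2) holds and, for some $W_{OV}$, every $y_t$ uniquely maximizes $\langle u_j,W_{OV}x_{j_t}^t\rangle$. The softmax output then decodes correctly once $W_{QK}$ is scaled up.

## 5 Our Approach

**Whitening:** By symmetry, take $\Sigma$ diagonal and $j_t=1$. Put $\xi_t=g_S^t$ and $A=\Sigma^{1/2}W_{QK}^\top\Sigma^{1/2}$, which ranges over all matrices. Then (2) becomes
$$h_1^t/r_1^t>h_s^t/r_s^t\quad(s\ne1),\qquad h_s^t:=\langle g_s^t,A\xi_t\rangle.\tag{3}$$
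The spectrum survives only through the radii. A key with a small radius becomes long after whitening and is a strong distractor.

**Spectral Functional:** Let $r=\|\Sigma^{1/2}g\|$ with $g\sim N(0,I_d)$, and let $\phi(x)=\mathbb E(Z-x)_+^2$. Define
$$\delta(x)=\min_{\tau\ge0}\big\{\tau^2x^2+S\,\mathbb E\phi(\tau r)\big\},\qquad\boxed{\Delta=\mathbb E\,\delta(r).}$$
Informally, a target of radius $x$ costs $\tau^2x^2$ parameters to raise to the score $\tau$. The second term is the cost of pushing its distractors below $\tau$. The determinant enters through
$$F(s):=\mathbb Ee^{-sr^2/2}=\det(I+s\Sigma)^{-1/2}.$$
Let $\theta$ be the unique positive solution of $\theta=SF(\theta)$, and put $\mathrm{df}=\sum_i\theta\lambda_i/(1+\theta\lambda_i)$.

**Proposition 1 (Determinant form).** *For every $\Sigma$ and $S\ge3$, we have $\log S\le\theta\le S^{2/3}$ and $c\theta\le\Delta\le\delta(1)\le\frac32\theta$, where $c>0$ is absolute. If $\mathrm{df}\to\infty$, then $\Delta/\theta\to1$.*

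### 5.1 Objective

We show that retrieval is possible until the total cost $T\Delta$ uses up the $d^2$ available parameters. Propositions 2 and 3 assume $\theta=o(d)$. By Proposition 1, this holds for every spectrum when $S=o(d^{3/2})$.

### 5.2 Attention Retrieval

**Proposition 2 (Achievability).** *Suppose $\theta=o(d)$, and fix $\varepsilon>0$. Then w.h.p. $T^\star\ge(1-\varepsilon)d^2/\Delta$.*

The proof discards the few leading coordinates that determine the radii. On the remaining coordinates, the inequalities for each sequence are exchanged for a random number of generic linear equations. Feasibility then follows from a dimension count.

### 5.3 Retrieval based Constraint on T

**Proposition 3 (Converse).** *Suppose $\theta=o(d)$, and fix $\varepsilon>0$. Then w.h.p. $T^\star\le(1+\varepsilon)d^2/\Delta$.*

Here the leading coordinates cannot be discarded, since a matrix may give them arbitrarily large weights. We first bound those weights in terms of the others. We then construct one separating functional per sequence and add the resulting inequalities.

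### 5.4 The Outer-Product Construction

Let $Y_1,Y_2$ be independent copies of $\|\Sigma g\|^2/\operatorname{tr}\Sigma^2$.

**Proposition 4 (Fixed weights).** *Suppose $\lambda_1\log S\to0$ and $T\sim\kappa\,d_{\rm eff}^2/(2\log S)$ for a fixed $\kappa>0$. Let $P$ be the probability that $W_{QK}=\sum_{t\le T}x_S^t(x_{j_t}^t)^\top$ gives the target of sequence 1 its unique highest score. For every fixed $\varepsilon>0$,*
$$\Pr(\kappa Y_1Y_2<1-\varepsilon)-o(1)\le P\le\Pr(\kappa Y_1Y_2<1+\varepsilon)+o(1).$$

## 6 Decoder based Constraint

If the unembedding is trained, decoding adds no constraint. If it is frozen, decoding is a linear associative memory problem whose inputs are the target representations. Rescaling an input does not change the winning token, so the radii play no part in decoding. Combining the two circuits gives the main result.

**Theorem 5 (Spectral capacity law).** *Consider the model of Section 4 with $d,S\to\infty$ and any sequence of positive definite covariances of trace one.*

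1. *If $\theta=o(d)$, then*
$$\frac{T^\star}{d^2/\Delta}\to1\quad\text{in probability}.$$
*If also $\mathrm{df}\to\infty$, the same holds with $\theta$ in place of $\Delta$.*
2. *Without any restriction on $\theta$, the ratio $T^\star/(d+d^2/\theta)$ and its reciprocal are bounded in probability.*
3. *With a trained unembedding, the head can memorize the first $T$ sequences exactly when $T\le T^\star$. With a frozen unembedding of independent isotropic Gaussian vectors and $\theta=o(d)$, put $T_0=d^2/\max\{\Delta,4\log d\}$. For fixed $\varepsilon\in(0,1)$, memorization is w.h.p. possible at $T=\lfloor(1-\varepsilon)T_0\rfloor$ and w.h.p. impossible at $T=\lceil(1+\varepsilon)T_0\rceil$.*

All proofs are in the appendices.

## 7 Examples

We evaluate the law analytically for three families of spectra. Statements about $T^\star$ hold in probability.

**Mild anisotropy.** Suppose $d_{\rm eff}/\log S\to\infty$. Since
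$$s-s^2/(2d_{\rm eff})\le\log\det(I+s\Sigma)\le s,$$
we have $\theta\sim2\log S=o(d)$. Also $\mathrm{df}\ge\theta-\theta^2/d_{\rm eff}\to\infty$. Hence
$$T^\star\sim\frac{d^2}{2\log S}.$$
In the spherical model with $\log S\asymp\log d$, this bounds every head that attends to the prescribed positions, whatever its decoder. The lower bound of Anonymous (2026) therefore has the optimal order in that regime.

**Power laws.** Let $\lambda_i\propto i^{-q}$ with $q\ge0$ fixed, and let $S\le d^{O(1)}$. For $q\le1$ we have $d_{\rm eff}\ge c\log^2d$, so the previous case applies. For $q>1$, a Riemann sum gives
$$\log\det(I+s\Sigma)\sim\frac{\pi}{\sin(\pi/q)}\Big(\frac{s}{\zeta(q)}\Big)^{1/q}\qquad(s\to\infty,\ s=d^{o(1)}),$$
where $\zeta$ is the Riemann zeta function. Again $\mathrm{df}\to\infty$, and
$$T^\star\sim\frac{d^2}{\zeta(q)\big(\frac2\pi\sin\frac\pi q\,\log S\big)^q}.$$
Thus training removes the effect of the spectrum, to leading order, exactly when $q\le1$.

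**Dominant directions.** Fix $J\ge1$. Let $J$ equal eigenvalues have total mass $1-\eta$, and let the others share $\eta$ equally.

- If $\eta\in(0,1)$ is fixed and $\log S=o(d)$, then $\theta\sim2\log S/\eta$ and $T^\star\sim\eta d^2/(2\log S)$.
- If $0<\eta\le S^{-2/(J+2)}$, then $\theta\asymp S^{2/(J+2)}$ and $T^\star\asymp d+d^2S^{-2/(J+2)}$.

For $S=d$, the choices $(J,\eta)=(1,\frac12)$ and $(4,\frac1d)$ both have $d_{\rm eff}\to4$. Their capacities have orders $d^2/\log d$ and $d^{5/3}$. So the participation ratio of $\Sigma$ does not determine even the exponent of the optimal capacity.

## 8 Conclusion

On independent normalized Gaussian representations, the optimal retrieval capacity of a head is governed by $\log\det(I+\theta\Sigma)$. Normalization converts anisotropy into variation in the lengths of the whitened keys, which a linear map cannot undo. Our results concern centered representations, prescribed positions and query-key matrices of unrestricted rank. We have not determined the sharp constant when $\theta$ is of order $d$ or larger, nor the threshold for a frozen vocabulary that is itself normalized and anisotropic.

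## A The Spectral Functional

*Proof of Proposition 1.* Since $1+\theta\le\det(I+\theta\Sigma)\le e^\theta$, we have $\theta^{3/2}\le S\le\theta e^{\theta/2}\le e^\theta$.

For $x\ge0$,
$$\phi(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}\int_0^\infty u^2e^{-ux-u^2/2}\,du,$$
so $c_\varepsilon e^{-(1+\varepsilon)x^2/2}\le\phi(x)\le\frac12e^{-x^2/2}$. Choosing $\tau^2=(1+\varepsilon)\theta$ gives, for $\varepsilon\ge0$,
$$\delta(x)\le(1+\varepsilon)\theta x^2+\tfrac12SF((1+\varepsilon)\theta).\tag{4}$$
Considering separately $\tau^2$ above and below $\frac{1-\varepsilon}{1+\varepsilon}\theta$ gives, for $0<\varepsilon<1$,
$$\delta(x)\ge\min\Big\{\tfrac{1-\varepsilon}{1+\varepsilon}\theta x^2,\ c_\varepsilon SF((1-\varepsilon)\theta)\Big\}.\tag{5}$$

We have $\mathbb Er^2=1$ and $\mathbb Er^4\le3$. Using the minimizer for $x=1$ at every $x$ shows $\Delta\le\delta(1)$, and (4) gives $\delta(1)\le\frac32\theta$. By (5), $\delta(x)\ge c\theta\min\{x^2,1\}$, so the Paley–Zygmund inequality gives $\Delta\ge c\theta$.

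Finally,
$$\frac{F((1\pm\varepsilon)\theta)}{F(\theta)}=\prod_i\Big(1\pm\varepsilon\frac{\theta\lambda_i}{1+\theta\lambda_i}\Big)^{-1/2}.$$
When $\mathrm{df}\to\infty$, this tends to $0$ for the plus sign and to $\infty$ for the minus sign. Take expectations in (4) and (5), use $\mathbb Er^4\le3$, and let $\varepsilon\downarrow0$. □

We also record the immediate scaling property
$$\delta(x)\le\delta(ux)\le u^2\delta(x)\qquad(u\ge1).\tag{6}$$

## B Concentration of the Radii

In Appendices B–D, $\varepsilon>0$ is small and fixed. The constants $c,C$ may depend on $\varepsilon$, while $O(\varepsilon)$ hides only absolute constants.

Split $g=(a,b)\in\mathbb R^k\times\mathbb R^m$ with $m=d-k$, and define
$$\rho^2=\mathbb E[r^2\mid a]=\sum_{i\le k}\lambda_ia_i^2+\sum_{i>k}\lambda_i.$$
Call a token *accurate* if $(1+\varepsilon)^{-1}\le r/\rho\le1+\varepsilon$. Put
$$\bar\delta(x)=\min_{\tau\ge0}\{\tau^2x^2+(S-2)\mathbb E\phi(\tau\rho)\},\qquad\bar\Delta=\mathbb E\bar\delta(\rho).$$
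The function $\bar\delta$ also satisfies (6).

**Lemma 6.** *There is $\omega=\omega(\varepsilon)$ such that, for $L\ge S$ and $\omega\log L\le k<d$, a token is inaccurate with probability at most $L^{-4}$. For such $k$ and large $S$, we have $\bar\Delta=(1+O(\varepsilon))\Delta$ and $\bar\delta(1)\asymp\theta$. Moreover, for some $M=M(\varepsilon)$, the event $\rho\in[1/M,M]$ has probability at least $3/4$ and contributes at least $(1-\varepsilon)\bar\Delta$ to $\mathbb E\bar\delta(\rho)$.*

*Proof.* With probability at least $1-e^{-ck}$, we have $\|a\|^2\ge k/2$. Then $\lambda_{k+1}\le2\rho^2/k$ and $\sum_{i>k}\lambda_i^2\le2\rho^4/k$. Given $a$, apply Bernstein's inequality to $r^2-\rho^2=\sum_{i>k}\lambda_i(g_i^2-1)$. The probability of inaccuracy is at most $2e^{-c\varepsilon^2k}$, which proves the first claim.

On $[0,\infty)$, $\phi$ is decreasing and at most $1/2$. Hence
$$S\,\mathbb E\phi((1+\varepsilon)\tau\rho)\le S\,\mathbb E\phi(\tau r)+1,$$
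and likewise with $r$ and $\rho$ exchanged. Thus $\bar\delta(x)=(1+O(\varepsilon))\delta(x)+O(1)$ uniformly in $x$. On the accurate event, (6) gives $\delta(\rho)=(1+O(\varepsilon))\delta(r)$. The inaccurate event contributes $o(\theta)$ to both expectations, because $\delta(x)\le\frac32\theta(1+x^2)$ and $\mathbb E\rho^4\le\mathbb Er^4\le3$. Since $\theta\to\infty$, the second claim follows.

For the last claim, the fourth moment controls the event $\rho>M$. By Jensen's inequality,
$$\Pr(\rho<1/M)\le e^{1/2}\,\mathbb Ee^{-M^2\rho^2/2}\le e^{1/2}F(M^2)\le2/M,$$
and on this event $\bar\delta(\rho)\le\bar\delta(1)$. □

## C Achievability

### C.1 From Cones to a Dimension Count

**Lemma 7.** *Let $K_t\subset\mathbb R^n$ be pointed polyhedral cones. Let $M_t$ be linear maps from $\mathbb R^m$ to a common space, and let $G_t$ be independent $m\times n$ standard Gaussian matrices. Suppose that independent copies $V_t$ of $V_{K_t}$ satisfy, with probability at least $1-\pi_0$,*
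$$\sum_{t\in I}V_t\le\dim\sum_{t\in I}\operatorname{im}M_t\quad\text{for every }I.\tag{7}$$
*Then, with probability at least $1-2\pi_0$, the only solution of $\sum_tM_tG_tc_t=0$ with $c_t\in K_t$ is zero.*

*Proof.* By rotation invariance of $G_t$, we may replace $K_t$ by $C_t=O_tK_t$, with independent Haar matrices $O_t$. Let
$$\mathcal K=\Big\{(c_t)\in\prod_tC_t:\ \sum_tM_tG_tc_t=0\Big\}.$$
This cone is pointed, so $\Pr(\mathcal K=\{0\})=\mathbb E\chi(\mathcal K)$ by (V3).

For arbitrary polyhedral cones $C_t$, put $\mathcal K_0=\mathcal K\cap\{c_1=0\}$. The projection of $\mathcal K$ onto its first factor is $C_1\cap D$, where
$$D=\Big\{c:-M_1G_1c\in\sum_{t\ge2}M_tG_tC_t\Big\}.$$
If $\mathcal K$ is a subspace, so are $\mathcal K_0$ and $C_1\cap D$, and their dimensions add up to $\dim\mathcal K$. Conversely, suppose both are subspaces. Given $c\in\mathcal K$, choose $c'\in\mathcal K$ with $c'_1=-c_1$. Then $c+c'\in\mathcal K_0$, so $-c=c'-(c+c')\in\mathcal K$. Therefore
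$$\chi(\mathcal K)=\chi(\mathcal K_0)\,\chi(C_1\cap D).$$

Neither $\mathcal K_0$ nor $D$ depends on $C_1$. By (V4), replacing $O_1K_1$ with a uniformly random subspace of dimension $V_1$ leaves $\mathbb E\chi(\mathcal K)$ unchanged. Make this replacement for each $t$ in turn.

Now $G_t$ maps an orthonormal basis of the $t$-th subspace to $V_t$ independent Gaussian vectors. Under (7), their images under the maps $M_t$ are almost surely jointly linearly independent, because Rado's theorem shows that some minor is a nonzero polynomial. In that case $\mathcal K=\{0\}$ and $\chi=1$. Since always $\chi\ge-1$, the result follows. □

### C.2 Proof of Proposition 2

It suffices to treat $T=\lfloor(1-C_1\varepsilon)d^2/\Delta\rfloor$ for a large absolute constant $C_1$. Take $k=\lceil\omega\log(Sd)\rceil$, which is $o(d)$ because $\log S\le\theta$. W.h.p. all $TS$ tokens are accurate. We omit the index $t$ when discussing one sequence.

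**The cones.** Put $\rho_1'=(1+\varepsilon)^2\rho_1$. Let $K_t\subset\mathbb R^{S-1}$ be generated by the linearly independent vectors
$$e_1,\qquad e_1/\rho_1'-e_s/\rho_s\quad(2\le s<S).$$
Suppose $(h_s)_{s<S}$ has positive inner product with each generator. Then $h_1>0$, and accuracy implies (3) for $s<S$.

Let $\tau$ attain $\bar\delta(\rho_1)$. The vector with first coordinate $\tau\rho_1'$ and other coordinates $\min\{Z_s,\tau\rho_s\}$ belongs to $K_t^*$. By (V1), conditionally on the leading coordinates,
$$\mathbb EV_{K_t}\le D_t:=1+(\tau\rho_1')^2+\sum_{2\le s<S}\phi(\tau\rho_s).$$
By Lemma 6, $\mathbb ED_t\le(1+O(\varepsilon))\Delta$. Given $\rho_1$, the last sum has independent terms in $[0,\frac12]$, so its variance is at most its mean. Together with $\bar\delta(\rho_1)\le C\theta(1+\rho_1^2)$, this yields $\mathbb ED_t^2\le C\theta^2$.

Chebyshev's inequality now gives $\sum_tD_t\le(1-\varepsilon)d^2$ w.h.p. The exceptional set $X=\{t:D_t>d/10\}$ has $\mathbb E|X|\le CT\theta^2/d^2\le C\theta$, so $|X|=o(d)$ w.h.p.

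Condition on all queries and all leading coordinates, with these two properties holding. By (V1) and (V2), w.h.p.
$$\max_{t\notin X}V_t\le d/5,\qquad\sum_{t\notin X}V_t\le(1-\varepsilon/2)d^2.\tag{8}$$

**The parameter space.** Set the first $k$ rows of $A$ to zero, and take the remaining block from
$$\mathcal A=\{B\in\mathbb R^{m\times d}:\ B\xi_t=0\ (t\in X),\ \ \langle b_S^t,B\xi_t\rangle=0\ (t\le T)\}.$$
The second condition gives each query the score zero against itself. Let $G_t=[b_1^t\cdots b_{S-1}^t]$, and let $M_tv$ be the orthogonal projection of $v\xi_t^\top$ onto $\mathcal A$.

For $I$ disjoint from $X$, the right side of (7) is the rank $R(I)$ of the map $B\mapsto(B\xi_t)_{t\in I}$ on $\mathcal A$. Put $m'=m-|X|=d-o(d)$. Almost surely, both the $\xi_t$ and the $b_S^t$ are in general position.

- If $|I|\ge m'$, the map has rank at least $mm'$ before the $T$ self-score conditions are imposed. Hence $R(I)\ge mm'-T=(1-o(1))d^2$.
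- If $|I|\le m'$, note that $\mathcal A$ contains $[0\ \ B']$ for every antisymmetric $B'$ annihilating the $b_S^t$ with $t\in X$. These are the antisymmetric maps on a space of dimension $m'$. Hence $R(I)\ge\binom{m'}2-\binom{m'-|I|}2\ge|I|(m'-1)/2$.

Thus (8) implies (7) for the sequences outside $X$. By Lemma 7 and Gordan's alternative, w.h.p. some $B\in\mathcal A$ satisfies $\langle G_t^\top B\xi_t,c\rangle>0$ for every generator $c$ of $K_t$ and every $t\notin X$. These sequences are retrieved, including against position $S$.

All scores of the sequences in $X$ vanish. Their queries are linearly independent, so some $W'$ satisfies $W'^\top x_S^t=x_1^t$ for $t\in X$. Since the keys are distinct unit vectors, $W'$ retrieves these sequences. Adding a sufficiently small positive multiple of $W'$ preserves the other strict inequalities. □

## D Converse

It suffices to exclude retrieval at $T=\lceil(1+C_1\varepsilon)d^2/\Delta\rceil$ for a large absolute constant $C_1$. Then
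$$d=o(T),\qquad T=o(d^2),\qquad T\theta\asymp d^2.$$
We drop the comparison with position $S$ and take $k=\lceil\omega\log S\rceil$.

Rescale the leading coordinates as
$$\tilde a=(\sigma_ia_i)_{i\le k},\qquad\sigma_i^2=\lambda_i+1/\log S,$$
so that $\mathbb E\|\tilde a\|^2\le C$. Every $A$ corresponds to matrices $U\in\mathbb R^{k\times d}$ and $B\in\mathbb R^{m\times d}$ with
$$h_s^t=\langle\tilde a_s^t,U\xi_t\rangle+\langle b_s^t,B\xi_t\rangle.$$
If sequence $t$ is retrieved and its tokens are accurate, then $(h_s^t)_{s<S}$ lies in the closed set
$$Q_t=\{y:\ y_s\le(1+\varepsilon)^2(y_1)_+\,\rho_s^t/\rho_1^t\ \text{ for }2\le s<S\}.$$

### D.1 Gaussian Comparison

Introduce independent standard Gaussians $z_t\in\mathbb R$, $Z^t\in\mathbb R^{S-1}$ and $\gamma_t\in\mathbb R^m$. Choose $\eta\to0$ so slowly that, w.h.p., all but $\eta T$ sequences have accurate tokens and $z_t\le\theta^{1/4}$. Call $I\subset[T]$ *large* if $|I|\ge(1-\eta)T$.

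Up to probability $o(1)$, retrieval provides $(U,B)$ with $\|U\|_F+\|B\|_F=1$, a large $I$, and $y^t\in Q_t$ such that
$$\max_{t\in I,\ \|u\|=1}\big\{\langle u,h^t-y^t\rangle+(z_t-\theta^{1/4})\|B\xi_t\|\big\}\le0.$$
Condition on the queries and the leading coordinates. With $G_t=[b_1^t\cdots b_{S-1}^t]$, compare
$$\Phi=\langle u,G_t^\top B\xi_t\rangle+z_t\|B\xi_t\|,\qquad\Psi=\|B\xi_t\|\langle u,Z^t\rangle-\langle\gamma_t,B\xi_t\rangle.$$
The minimum is over $(U,B,I,(y^t))$ and the maximum is over $(t,u)$. For different $t$, both covariances vanish. For equal $t$, their difference is
$$(1-\langle u,u'\rangle)\big(\|B\xi_t\|\|B'\xi_t\|-\langle B\xi_t,B'\xi_t\rangle\big)\ge0,$$
with equality if $B=B'$. Apply (1), using $f=-\infty$ for $t\notin I$. Restrict the $y^t$ to a ball first, and then let its radius tend to infinity.

Define
$$w_s^t=(\tilde a_s^t,Z_s^t),\qquad p_t=(U\xi_t,\|B\xi_t\|),\qquad v^t=(\langle w_s^t,p_t\rangle)_{s<S}.$$
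It remains to show that w.h.p. there are no $(U,B)\ne0$ and large $I$ with
$$\operatorname{dist}(v^t,Q_t)\le\beta_t:=\langle\gamma_t,B\xi_t\rangle+\theta^{1/4}\|B\xi_t\|\qquad(t\in I).\tag{9}$$

### D.2 A Certificate for One Sequence

We omit the index $t$.

**Spread of the distractors.** W.h.p., for every unit $p\in\mathbb R^{k+1}$,
$$\#\{2\le s<S:\ \langle w_s,p\rangle\ge\tfrac1{10},\ \rho_s\le3\}\ge S^{0.9}.\tag{10}$$
Indeed, the event $E=\{\langle w,p\rangle\ge0,\ \rho\le2\}$ has probability at least $3/8$, by symmetry and Markov's inequality. Translate $(a,Z)$ by
$$u=\tfrac1{10}(p_1/\sigma_1,\dots,p_k/\sigma_k,p_{k+1}).$$
This raises $\langle w,p\rangle$ by $1/10$ and changes $\rho$ by at most $1/10$. Also $\|u\|^2\le0.01\log S$. Cauchy–Schwarz applied to the Gaussian density ratio gives
$$\Pr(E+u)\ge\Pr(E)^2e^{-\|u\|^2}\ge S^{-0.01}/8.$$
The events counted in (10) form a class of VC dimension at most $k+2$. Their empirical frequencies are therefore uniformly within $O_P(\sqrt{k/S})$ of their probabilities, which proves (10).

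**The separating functional.** Suppose $\rho_1\in[1/M,M]$, and put $\nu=\bar\delta(\rho_1)^{1/2}\asymp\sqrt\theta$. The minimizer $\tau$ in $\bar\delta(\rho_1)$ is positive, is at most $C\sqrt\theta$, and satisfies
$$\tau\rho_1^2=(S-2)\,\mathbb E[\rho(Z-\tau\rho)_+].\tag{11}$$
Define
$$\ell_s=(Z_s-\tau\rho_s)_+\quad(2\le s<S),\qquad\ell_1=-\frac{(1+\varepsilon)^2}{\rho_1}\sum_{s\ge2}\ell_s\rho_s,\qquad f=\sum_{s<S}\ell_s\tilde a_s.$$
Then $\langle\ell,y\rangle\le0$ whenever $y\in Q$ and $y_1\ge0$.

For $x\ge0$, Gaussian integration by parts gives $\mathbb E(Z-x)_+^4\le3\phi(x)$ and $x\phi(x)\le2\mathbb E(Z-x)_+$. Conditionally on $a_1$, it follows that:

- $\sum_{s\ge2}\ell_s^2$ has mean $\nu^2-\tau^2\rho_1^2$ and variance at most $3\nu^2$;
- $\sum_{s\ge2}\ell_s\rho_s$ has mean $\tau\rho_1^2$ and variance at most $2\rho_1^2$, by (11).

Consequently $\|\ell\|^2\le(1+\varepsilon)^4\nu^2+O_P(\sqrt\theta)$, and
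$$\langle\ell,Z\rangle=\sum_{s\ge2}\ell_s^2+\tau\sum_{s\ge2}\ell_s\rho_s+\ell_1Z_1=\nu^2+O_P(\sqrt\theta).$$

Changing the sign of any $a_s$ leaves $\ell$ unchanged, so the cross terms in $\mathbb E\|f\|^2$ vanish. As functions of the independent variables $|a_i|$, the quantity $\phi(\tau\rho)$ is decreasing and $\|\tilde a\|^2$ is increasing. Harris's correlation inequality gives $\mathbb E[\phi(\tau\rho)\|\tilde a\|^2]\le C\,\mathbb E\phi(\tau\rho)$. Since also $\mathbb E[\ell_1^2\mid a_1]\le C\theta$, we obtain
$$\mathbb E\big[\|f\|^2;\ \rho_1\in[1/M,M]\big]\le C\theta.\tag{12}$$

**Good sequences.** Call a sequence *good* if $\rho_1\in[1/M,M]$, (10) holds, and
$$\|\ell\|\le(1+\varepsilon)^3\nu,\quad|\langle\ell,Z\rangle-\nu^2|\le\varepsilon\nu^2,\quad\|f\|\le S^{0.1}\nu,\quad\|w_1\|\le S^{0.1}.$$
The probability that the first condition holds and another one fails is $o(1)$. Set $\nu_t=0$ and $f_t=0$ for sequences that are not good. By Lemma 6 and the law of large numbers, w.h.p. at least $T/2$ sequences are good and
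$$H^2:=\sum_t\nu_t^2\ge(1-O(\varepsilon))T\Delta.\tag{13}$$
Also $H\le Cd$. All these quantities are independent of $(\xi_t,\gamma_t)_t$.

**Lemma 8.** *For a good sequence and large $S$, let $p\in\mathbb R^{k+1}$, $v=(\langle w_s,p\rangle)_s$ and $\beta\ge\operatorname{dist}(v,Q)$. Then*
$$c\|p\|\le\beta+v_1,\qquad\langle\ell,v\rangle\le(1+\varepsilon)^3\nu\beta.\tag{14}$$

*Proof.* Suppose first that $\beta<S^{0.45}\|p\|/20$, and let $y\in Q$ be nearest to $v$. By (10), some $s\ge2$ has $\rho_s\le3$ and $y_s\ge\|p\|/20$. The definition of $Q$ forces $y_1\ge c\|p\|>0$. The claims follow from $v_1\ge y_1-\beta$ and $\langle\ell,v\rangle\le\langle\ell,y\rangle+\|\ell\|\beta$.

Suppose instead that $\beta\ge S^{0.45}\|p\|/20$. We have $|v_1|\le S^{0.1}\|p\|$. Since $\nu\le C\sqrt\theta\le CS^{1/3}$, we also have
$$\langle\ell,v\rangle\le(\|f\|+2\nu^2)\|p\|\le CS^{1/3}\nu\|p\|.$$
Both claims again hold for large $S$. □

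### D.3 Uniform Control over the Weights

Put $\mu(B)=\mathbb E\|B\xi\|$ for $\xi\sim N(0,I_d)$. Then $\mu(B)\asymp\|B\|_F$.

**Lemma 9.** *Let $c_t\in[0,1]$ and vectors $\varphi_t$ with $\sum_t\|\varphi_t\|^2=O_P(T)$ be independent of $(\xi_t,\gamma_t)_t$. Uniformly over large sets $I$ and matrices of compatible sizes,*

(a) $\displaystyle\sum_{t\in I}c_t\|B\xi_t\|=\mu(B)\sum_{t\le T}c_t+o_P(T)\|B\|_F$;

(b) $\displaystyle\sum_{t\in I}\langle\varphi_t,U\xi_t\rangle=o_P(T)\|U\|_F$;

(c) $\displaystyle\sum_{t\le T}c_t|\langle\gamma_t,B\xi_t\rangle|\le\Big(d\Big(\sum_tc_t^2\Big)^{1/2}+O_P(T)\Big)\mu(B)$.

*Proof.* Let $\Xi$ and $\Gamma$ have columns $\xi_t$ and $\gamma_t$. W.h.p. both have norm at most $2\sqrt T$. There are $e^{o(T)}$ sets $J$ with $|J|\le\eta T$, and the corresponding submatrices satisfy
$$\Pr\big(\|\Xi_J\|>\sqrt{|J|}+\sqrt d+u\big)\le e^{-u^2/2}.$$
Hence $\max_J\|\Xi_J\|=o_P(\sqrt T)$. By Cauchy–Schwarz, it is enough to prove (a) and (b) for $I=[T]$.

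For (a), symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}\Big|\sum_tc_t\big(|\langle v,\xi_t\rangle|-\sqrt{2/\pi}\big)\Big|\le C\sqrt{dT}=o(T).$$
Now use $\|B\xi\|=\sqrt{\pi/2}\,\mathbb E_z|\langle B^\top z,\xi\rangle|$ and $\mathbb E\|B^\top z\|\le\|B\|_F$, with $z$ standard Gaussian.

For (b), use $\mathbb E_\xi\|\sum_t\varphi_t\xi_t^\top\|_F^2=d\sum_t\|\varphi_t\|^2=o_P(T^2)$.

For (c), fix $\Gamma$ and a choice of signs. The norm $\|\sum_t\pm c_t\gamma_t\xi_t^\top\|_F$ is $2\sqrt T$-Lipschitz in $\Xi$. Its mean is at most
$$\Big(d\sum_tc_t^2\|\gamma_t\|^2\Big)^{1/2}\le d\Big(\sum_tc_t^2\Big)^{1/2}+O_P(\sqrt d).$$
A union bound over the $2^T$ choices of signs proves (c) with $\|B\|_F$ in place of $\mu(B)$.

Apply this bound to $B-B_1$, where $B_1$ is the top singular component of $B$. The Gaussian Poincaré inequality gives
$$\|B-B_1\|_F^2=\|B\|_F^2-\|B\|^2\le\mu(B)^2.$$
The component $B_1$ contributes at most $\|\Gamma\|\|\Xi\|\|B\|\le CT\mu(B)$. □

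### D.4 Proof of Proposition 3

Suppose (9) holds, and let $I'$ be the set of good indices in $I$. Parts (a) and (c) of Lemma 9, with weights proportional to $\nu_t$, give
$$\sum_{t\in I'}\nu_t\beta_t\le\big(dH+O_P(T\theta^{3/4})\big)\mu(B)=\big(dH+o_P(d^2)\big)\mu(B).\tag{15}$$
On $I'$ we have $\beta_t\ge0$ and $\nu_t\asymp\sqrt\theta$. Hence $\sum_{t\in I'}\beta_t\le CT\sqrt\theta\,\|B\|_F$.

Sum the first inequality in (14) over $I'$:
$$c\sum_{I'}\|U\xi_t\|\le\sum_{I'}\beta_t+\sum_{I'}\langle\tilde a_1^t,U\xi_t\rangle+\sum_{I'}Z_1^t\|B\xi_t\|.$$
By (a), the left side is at least $c'T\|U\|_F$. By (b), the middle sum on the right is $o_P(T)\|U\|_F$. By Cauchy–Schwarz, the last sum is at most $CT\|B\|_F$ w.h.p. Therefore
$$\|U\|_F\le C\sqrt\theta\,\|B\|_F.\tag{16}$$
In particular, $B\ne0$.

Now sum the second inequality in (14):
$$(1-\varepsilon)\sum_{I'}\nu_t^2\|B\xi_t\|+\sum_{I'}\langle f_t,U\xi_t\rangle\le(1+\varepsilon)^3\sum_{I'}\nu_t\beta_t.$$
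By (a), the first sum equals $(H^2+o_P(d^2))\mu(B)$. By (12), (b) and (16), the second sum is $o_P(T\sqrt\theta)\|U\|_F=o_P(d^2)\mu(B)$. Insert (15) and divide by $\mu(B)$:
$$(1-\varepsilon)H^2\le(1+\varepsilon)^3dH+o_P(d^2).$$
Thus $H^2\le(1+O(\varepsilon))d^2$. This contradicts (13) when $C_1$ is large enough. □

## E The Outer-Product Construction

*Proof of Proposition 4.* Since $\lambda_1\log S\to0$, Bernstein's inequality gives $\max_{s\le S}|r_s^1-1|=o_P(1)$. Once $\lambda_1\le1/20$, concavity of the logarithm gives $F(s)\le(1+s/20)^{-10}$. So $\mathbb Er^{-8}$ is bounded, and $1/r\to1$ in $L^4$. Also $d_{\rm eff}\ge1/\lambda_1$, so $d_{\rm eff}/\log S\to\infty$ and $T\to\infty$.

Write $x_s=x_s^1$. The scores of sequence 1 are $\langle x_1+v,x_s\rangle$, where
$$v=\sum_{t\ge2}\langle x_S,x_S^t\rangle x_1^t.$$
Let $v'$ be the same sum with $x_S^t$ and $x_1^t$ left unnormalized. Given $x_S$, the terms of $v-v'$ are independent and centered. Cauchy–Schwarz and the $L^4$ convergence give
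$$\mathbb E\big[\|\Sigma^{1/2}(v-v')\|^2\mid x_S\big]=o(T)\,x_S^\top\Sigma x_S/d_{\rm eff}.$$
Given all the queries, $v'$ is centered Gaussian with covariance $(1+o_P(1))\,T(x_S^\top\Sigma x_S)\,\Sigma$. Moreover $x_S^\top\Sigma x_S=(1+o_P(1))Y_1/d_{\rm eff}$. Hence
$$2\log S\,\|\Sigma^{1/2}v\|^2=\kappa Y_1Y_2+o_P(1).$$
The same holds for $x_1+v$, because $\|\Sigma^{1/2}x_1\|^2=O_P(1/d_{\rm eff})$.

The keys at positions $2\le s<S$ are independent of $x_1+v$. Their largest score is therefore $\sqrt{\kappa Y_1Y_2}+o_P(1)$. The target score is $1+\langle v,x_1\rangle=1+o_P(1)$. The score at position $S$ is $o_P(1)$, since $\langle x_1,x_S\rangle=o_P(1)$ and
$$\mathbb E[\langle v,x_S\rangle^2\mid x_S]\le CT(x_S^\top\Sigma x_S)^2=O_P(1/\log S).$$
Comparing these scores proves the claim. □

## F Capacity Theorem

*Proof of Theorem 5.* Part 1 follows from Propositions 1–3.

For part 2, pass to subsequences. The case $\theta=o(d)$ is covered by part 1, so assume $\theta\ge cd$. Any $d$ queries are almost surely linearly independent. Mapping each one to its target shows that $T^\star\ge d$.

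For the upper bound, let $R\to\infty$ with $R=o(d)$. The function $\theta(S)$ is increasing and satisfies $\theta(S+1)\le(1+1/S)\theta(S)$. So there is $S'\le S$ with $\theta(S')\asymp d/R$, and necessarily $S'\to\infty$. Deleting distractors cannot decrease $T^\star$. Part 1 at length $S'$ therefore gives $T^\star\le CRd$ w.h.p. Since $R$ may diverge arbitrarily slowly, $T^\star=O_P(d)$.

For part 3 with a trained unembedding, take $W_{OV}=I$ and $u_{y_t}=x_{j_t}^t$. These are distinct unit vectors, so each target decodes correctly.

For the frozen unembedding, we use Theorem 1 of Barnfield et al. (2026). For $T$ independent isotropic Gaussian input-output pairs with $T,d\to\infty$, it states that a matrix decoding every pair exists w.h.p. if $\liminf d^2/(T\log T)>2$. It also states that w.h.p. none exists if $\limsup d^2/(T\log T)<2$.

Our inputs are positive multiples of $\Sigma^{1/2}g_{j_t}^t$, and $W_{OV}$ absorbs $\Sigma^{1/2}$. Their theorem therefore applies and gives the decoding threshold $d^2/(4\log d)$. Retrieval and decoding constrain different matrices, so the memorization threshold is the smaller of this and $d^2/\Delta$. □

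**Table 1:** Comparison with the closest capacity results.

| Work | Task | Representations | Result |
|---|---|---|---|
| Anonymous (2026) | Retrieval and decoding; $S,N$ polynomial in $d$ | Uniform on the sphere | $T=\Omega(d^2/\log d)$ |
| Barnfield et al. (2026) | Linear memory; $T$ shared outputs | Gaussian, unnormalized | Threshold $d^2=2T\log T$ |
| Giorlandino et al. (2026) | $T$ independent candidates per query | Gaussian, unnormalized | Same threshold, and rank-constrained versions |
| This paper | Retrieval of prescribed positions; $d,S\to\infty$ | Centered Gaussian, normalized, any positive spectrum | $T^\star\asymp d+d^2/\theta$; $T^\star\sim d^2/\Delta$ if $\theta=o(d)$ |
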